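# A Short Proof of SDP Tightness for the Fractional QCQP of ML Steering Direction Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the Maximum Likelihood (ML) estimation of a complex unit-norm steering vector subject to one quadratic inequality, convex or not. De Maio, Huang, Palomar, Zhang, and Farina reduced this problem to a fractional Quadratically Constrained Quadratic Problem (QCQP). They proved that its Semidefinite Programming (SDP) relaxation is tight and that an optimal vector can be recovered in polynomial time. We give a short, self-contained proof of their theorem, assuming only that the disturbance covariance is positive definite and that the constraint set is nonempty. We factor a feasible matrix of the relaxation and add up the columns of the factor, each with a suitable phase. The choice of the factor enforces the norm constraint, the phases enforce the inequality, and the signs that remain free protect the objective. No duality, rank reduction, or rank-one decomposition theorem is used. For $N$ sensors, the argument turns every feasible matrix, optimal or not, into a feasible vector that is at least as good, in $O(N^3)$ operations of exact arithmetic.

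**Index terms.** Fractional QCQP, Semidefinite Relaxation, Rank-One Solutions, Steering Direction Estimation.

## I. INTRODUCTION

A radar receiver often knows the steering vector of a target only up to an uncertainty region. De Maio, Huang, Palomar, Zhang, and Farina [1] studied its ML estimation when this region is the part of the complex unit sphere that satisfies an arbitrary quadratic inequality. Their main theorem states that the resulting non-convex problem can be solved exactly by one SDP and a polynomial-time recovery step. Their proof uses conic duality to show that the SDP is solvable. It then quotes a theorem of Ai, Huang, and Zhang on four Hermitian forms [2, Theorem 2.3], which carries the main difficulty.

Shorter routes follow from the theory of complex QCQPs with few constraints (see, for instance, [3], [4], [5]). One route uses the decomposition of Huang and Zhang [4], which builds on that of Sturm and Zhang [6]. The simplest route known to us is rank reduction [7], [8], [9], which is also the tool in recent work on three real forms [10]. Randomized recovery procedures are given in [11].

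In this paper, we write the solution down directly, as a sum $\zeta_1v_1+\cdots+\zeta_rv_r$ with $|\zeta_k|=1$, where the $v_k$ are the columns of a factor of the relaxed solution. The only obstacle is the cross terms of three quadratic forms. A diagonalization removes those of the first form, the phase of $\zeta_k$ removes those of the second, and the sign of $\zeta_k$ makes those of the third nonnegative.

Each of these devices has a history. Diagonalizing one form in a factor of the SDP solution, and then combining the columns with random signs, is the argument of Ben-Tal and Nemirovski for the S-lemma [12]. That argument and the procedures of Huang and Palomar [11] are the closest to ours in spirit. Rotating a phase to cancel a cross term is classical in proofs of the Toeplitz–Hausdorff theorem [13], and is also used in [4]. Fixing signs one at a time is the method of conditional expectations [14]. The ratio is handled as in Charnes and Cooper [15] and Dinkelbach [16]. Finally, the *statement* of our Lemma 3.2 follows from [4, Theorem 2.1]. Our contribution is the direct proof that combines these devices, which we have not found in the literature.

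Section II states the problem and its relaxations. Section III gives the theorem and the algorithm, and compares the proof with earlier ones. Section IV derives two applications, and Section V concludes. The lemmas are proved in the Appendix.

### A. Notation

The symbols $(\cdot)^T$, $(\cdot)^*$, and $(\cdot)^\dagger$ denote transpose, conjugate, and conjugate transpose. We write $\Re$ for the real part and $j=\sqrt{-1}$. The set of $n\times n$ Hermitian matrices is $\mathbb H^n$, and $W\succeq0$ ($W\succ0$) means that $W$ is positive semidefinite (definite). The optimal value of a problem $\mathcal P$ is $v(\mathcal P)$, and $\mathcal P$ is *solvable* if this value is attained. Operation counts refer to exact arithmetic with comparisons and square roots.

## II. STEERING DIRECTION ESTIMATION: PROBLEM FORMULATION

We observe $z_t=\alpha_tp+w_t\in\mathbb C^N$, $t=1,\dots,L$. The $w_t$ are independent, zero-mean, circular Gaussian vectors with known covariance $M\succ0$. The steering vector $p$ lies in

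$$
\Omega=\{p\in\mathbb C^N:\ \|p\|=1,\ \ p^\dagger Ap+2\Re(b^\dagger p)+c\ge0\},
$$

where $A\in\mathbb H^N$, $b\in\mathbb C^N$, and $c\in\mathbb R$ are arbitrary. Two amplitude models are considered in [1].

1) **Scenario 1.** The $\alpha_t\in\mathbb C$ are unknown and unrelated. Put $S=\sum_tz_tz_t^\dagger$.
2) **Scenario 2.** Here $\alpha_t=\alpha\beta_t$, with $\alpha\in\mathbb C$ unknown and $\beta=(\beta_1,\dots,\beta_L)\ne0$ known. Put $q=\sum_t\beta_t^*z_t/\|\beta\|$ and $S=qq^\dagger$.

Let $B=M^{-1}$ and $R=BSB$. In both scenarios, eliminating the amplitudes (see Section IV-A) leaves the fractional QCQP

$$
\mathcal P_1:\qquad \underset{p\in\Omega}{\text{maximize}}\quad f(p)=\frac{p^\dagger Rp}{p^\dagger Bp}.
$$

We keep the problem labels of [1], whose intermediate problem $\mathcal P_2$ is not needed. Define in $\mathbb H^{N+1}$

$$
Q_{-1}=\begin{bmatrix}R&0\\0&0\end{bmatrix},\quad
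Q_0=\begin{bmatrix}B&0\\0&0\end{bmatrix},\quad
Q_1=\begin{bmatrix}A&b\\b^\dagger&c\end{bmatrix},\quad
Q_2=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad
Q_3=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
$$

The relaxation of $\mathcal P_1$ is the fractional SDP

$$
\mathcal P_3\ \begin{cases}
\underset{W\succeq0}{\text{maximize}}& F(W)=\dfrac{\operatorname{tr}(Q_{-1}W)}{\operatorname{tr}(Q_0W)}\\[2mm]
\text{subject to}&\operatorname{tr}(Q_1W)\ge0,\quad \operatorname{tr}(Q_2W)=\operatorname{tr}(Q_3W)=1.
\end{cases}
$$

Its denominator is positive on the feasible set, because $Q_0\succeq\lambda_{\min}(B)Q_2$. Every $p\in\Omega$ gives a feasible matrix

$$
W_p=\begin{bmatrix}p\\1\end{bmatrix}\begin{bmatrix}p\\1\end{bmatrix}^\dagger
\qquad\text{with}\qquad F(W_p)=f(p). \tag{1}
$$

The Charnes–Cooper form of $\mathcal P_3$ is the ordinary SDP

$$
\mathcal P_4\ \begin{cases}
\underset{X\succeq0,\ s\ge0}{\text{maximize}}&\operatorname{tr}(Q_{-1}X)\\[1mm]
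\text{subject to}&\operatorname{tr}(Q_0X)=1,\quad\operatorname{tr}(Q_1X)\ge0,\quad\operatorname{tr}(Q_2X)=\operatorname{tr}(Q_3X)=s.
\end{cases}
$$

## III. TIGHTNESS, RECOVERY ALGORITHM, AND COMPARISON WITH EARLIER PROOFS

### A. Tightness of the Relaxation

We need two lemmas. The first is the change of scale used in [1], [15]. The second replaces the decomposition theorem.

**Lemma 3.1:** The maps

$$
W\mapsto\left(\frac{W}{\operatorname{tr}(Q_0W)},\ \frac1{\operatorname{tr}(Q_0W)}\right),\qquad (X,s)\mapsto \frac Xs \tag{2}
$$

are mutually inverse bijections between the feasible sets of $\mathcal P_3$ and $\mathcal P_4$, and they preserve the objective value.

*Proof:* Given in Appendix A. ■

**Lemma 3.2:** Let $W,H_1,H_2,H_3\in\mathbb H^n$, with $W\succeq0$ and $W\neq0$. There is a nonzero $x\in\operatorname{range}(W)$ such that

$$
x^\dagger H_1x=\operatorname{tr}(H_1W),\qquad x^\dagger H_2x=\operatorname{tr}(H_2W),\qquad x^\dagger H_3x\ge\operatorname{tr}(H_3W). \tag{3}
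$$

*Proof:* Given in Appendix B. ■

The next statement contains the main theorem of [1].

**Theorem 3.3:** Let $N\ge1$, $R\in\mathbb H^N$, $B\succ0$, and $\Omega\ne\emptyset$.

1) From every feasible $W$ of $\mathcal P_3$ one can construct, in $O(N^3)$ operations, a vector $p\in\Omega$ with $f(p)\ge F(W)$.
2) The problems $\mathcal P_1$, $\mathcal P_3$, and $\mathcal P_4$ are solvable, and $v(\mathcal P_1)=v(\mathcal P_3)=v(\mathcal P_4)$. Moreover, $\mathcal P_3$ has an optimal solution of rank one.
3) The optimal solutions of $\mathcal P_3$ and $\mathcal P_4$ correspond under (2). The construction in 1) sends every optimal solution of $\mathcal P_3$ to an optimal solution of $\mathcal P_1$.

*Proof:* Let $W$ be feasible for $\mathcal P_3$. Apply Lemma 3.2 with

$$
H_1=Q_2-Q_3,\qquad H_2=Q_1,\qquad H_3=Q_{-1}-F(W)\,Q_0, \tag{4}
$$

and write $x=[y^T,u]^T$ with $y\in\mathbb C^N$ and $u\in\mathbb C$. Since $\operatorname{tr}(H_1W)=\operatorname{tr}(H_3W)=0$ and $\operatorname{tr}(H_2W)\ge0$, the relations (3) give

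$$
\|y\|^2=|u|^2,\qquad x^\dagger Q_1x\ge0,\qquad y^\dagger Ry\ge F(W)\,y^\dagger By .
$$

As $x\ne0$, the first relation forces $u\ne0$. Dividing all three by $|u|^2$ shows that $p=y/u$ lies in $\Omega$ and that $f(p)\ge F(W)$. This proves 1), apart from the operation count, which is given in Section III-B.

Now let $p^\star$ maximize the continuous function $f$ on the nonempty compact set $\Omega$. By 1) and (1), every feasible $W$ satisfies

$$
F(W)\le f(p)\le f(p^\star)=F(W_{p^\star}). \tag{5}
$$

Hence $W_{p^\star}$ solves $\mathcal P_3$, and $v(\mathcal P_3)=v(\mathcal P_1)$. If $W$ is optimal, equality holds throughout (5), so $p$ solves $\mathcal P_1$. The assertions on $\mathcal P_4$ follow from Lemma 3.1. ■

### B. Recovery Algorithm and Its Complexity

Algorithm 1 spells out the construction in Appendix B and in the proof above.

---

**Algorithm 1:** Recovery of a steering vector

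**Input:** A feasible $W$ of $\mathcal P_3$, for instance $W=X^\star/s^\star$ with $(X^\star,s^\star)$ optimal for $\mathcal P_4$.

**Output:** A vector $p\in\Omega$ with $f(p)\ge F(W)$.

1. Form $H_1,H_2,H_3$ as in (4).
2. Factor $W=VV^\dagger$, with independent columns $v_1,\dots,v_r$ and $V^\dagger H_1V$ diagonal. Set $x:=0$.
3. For $k=1,\dots,r$:
   - set $d:=x^\dagger H_2v_k$ and $\zeta:=jd^*/|d|$ (with $\zeta:=1$ if $d=0$);
   - if $\Re(\zeta\,x^\dagger H_3v_k)<0$, set $\zeta:=-\zeta$;
   - set $x:=x+\zeta v_k$.
4. Write $x=[y^T,u]^T$ and return $p:=y/u$.

---

Step 3 costs $O(N^2)$ per column. Step 2 takes one pivoted Cholesky factorization and one Hermitian eigen-decomposition. With the customary cubic cost for the latter, the total is $O(N^3)$.

The same bound holds without that convention, since $2\times2$ eigen-decompositions suffice. Take the columns $v_k$ of the Cholesky factor and set $x:=v_1$. For $k=2,\dots,r$, replace $x$ by the vector that Appendix B constructs from the two-column factor $[x,v_k]$. These two columns are independent, because $x$ is a nonzero vector in the span of $v_1,\dots,v_{k-1}$. The relations (3) for the successive steps add up to (3) for $W$. Each step needs $O(N^2)$ arithmetic operations and a bounded number of comparisons and square roots.

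The SDP $\mathcal P_4$ is the one solved in [1], so its cost is unchanged. By Lemma 3.1 and Theorem 3.3, any feasible point of $\mathcal P_4$ whose value is within $\eta$ of the optimum yields a vector of $\Omega$ whose value is within $\eta$ of the optimum.

**Example.** Let $N=2$, $B=I$, and $R=[1,1]^T[1,1]$, and let the inequality defining $\Omega$ be

$$
-2\Re(p_1^*p_2)-|p_1-3/5|^2\ge0 .
$$

On $\Omega$ we have $f(p)=1+2\Re(p_1^*p_2)\le1-|p_1-3/5|^2$. Take $v_1=[3/5,0,1]^T$ and $v_2=[0,4/5,0]^T$. The rank-two matrix $W=v_1v_1^\dagger+v_2v_2^\dagger$ is feasible, and $F(W)=1$. Here $v_1^\dagger H_1v_2=0$ and $v_1^\dagger H_2v_2=-12/25$. The algorithm therefore takes $\zeta=-j$ and returns the optimal vector $p=[3/5,-4j/5]^T$.

No real vector of $\Omega$ has value $1$, since it would need $p_1=3/5$, $|p_2|=4/5$, and $p_1p_2=0$. As $W$ is real, the theorem fails over the reals. The use of complex phases is thus essential.

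### C. Comparison with Earlier Proofs

We compare the arguments with the proofs of the results they quote included.

- **The proof in [1].** It needs strong duality and the four-form theorem of [2]. The latter has a dimension hypothesis and a joint definiteness hypothesis, and it treats rank two separately from higher ranks.
- **The decomposition route [4], [6].** It equalizes one form over all the rank-one terms of $W$, and then a second form while preserving the first. Each of these two inductions repeatedly selects two terms on opposite sides of the mean and mixes them by solving a quadratic equation. The best term for the third form is then selected and rescaled.
- **Rank reduction [7], [8], [9].** After the ratio is linearized, a dimension count gives a nonzero Hermitian $\Delta$ such that $V\Delta V^\dagger$ leaves the three constraints unchanged. One checks the effect on the objective, moves along this direction to the boundary of the semidefinite cone, verifies that the rank has dropped, refactors, and repeats. The extreme-point version of this argument is brief, but it gives only existence, whereas the theorem includes the recovery procedure.

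The present proof uses the spectral theorem and the expansion of a square, namely (6) below. It needs no dimension count, no perturbation that must stay semidefinite, no step length, and no probability estimate. The only scalar equation to be solved is $\Re(\zeta d)=0$, and the same few lines give both existence and the algorithm.

## IV. APPLICATIONS

This section recovers the consequences drawn in [1]. It is not needed for Theorem 3.3.

### A. ML Estimation and Radar Detection

Up to an additive constant, the negative log-likelihood is $\sum_t(z_t-\alpha_tp)^\dagger B(z_t-\alpha_tp)$. Put

$$
\hat\alpha_t(p)=\frac{p^\dagger Bz_t}{p^\dagger Bp},\qquad \hat\alpha(p)=\frac{p^\dagger Bq}{\|\beta\|\,p^\dagger Bp}.
$$

Completing the square turns it into

$$
\sum_tz_t^\dagger Bz_t-f(p)+(p^\dagger Bp)\cdot
\begin{cases}\sum_t|\alpha_t-\hat\alpha_t(p)|^2,&\text{Scenario 1},\\ \|\beta\|^2\,|\alpha-\hat\alpha(p)|^2,&\text{Scenario 2}.\end{cases}
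$$

Thus, if $\Omega\neq\emptyset$ and Algorithm 1 returns $p$ from an optimal $W$, then $p$ and the amplitudes $\hat\alpha_t(p)$, or $\hat\alpha(p)$, form a joint ML estimate.

The constrained detection statistics of [1, Section IV] also have the form $\max_{p\in\Omega}f(p)$, with $B$ the inverse of a sample matrix. Theorem 3.3 applies to them whenever that matrix is positive definite.

### B. Fractional QCQP with Three Homogeneous Constraints

The introduction of [1] points out that its method extends to three general homogeneous constraints. Lemma 3.2 gives this extension too, under the definiteness hypothesis of [1, Lemma 3.4]. For $G_{-1},G_0,\dots,G_3\in\mathbb H^n$ and $D\subseteq\mathbb R^3$, consider

$$
\mathcal G:\qquad\underset{x\in\mathbb C^n}{\text{maximize}}\ \ \frac{x^\dagger G_{-1}x}{x^\dagger G_0x}\qquad\text{subject to}\quad(x^\dagger G_1x,\ x^\dagger G_2x,\ x^\dagger G_3x)\in D .
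$$

Its relaxation replaces each $x^\dagger G_ix$ by $\operatorname{tr}(G_iW)$, with $W\succeq0$.

**Corollary 4.1:** Suppose that the relaxation has a positive denominator on its feasible set, and has an optimal solution $W$ with value $\rho$. Put $G_4=G_{-1}-\rho G_0$. Suppose also that no nonzero $Y\succeq0$ satisfies $\operatorname{tr}(G_iY)=0$ for all $i=1,\dots,4$. Then $v(\mathcal G)=\rho$, and an optimal solution of $\mathcal G$ can be constructed from $W$ in $O(n^3)$ operations.

*Proof:* Given in Appendix C. ■

## V. CONCLUSIONS

We have reproved the tightness and recovery theorem of [1] for every number of sensors, every positive definite covariance, and every nonempty region $\Omega$. The proof adds up the columns of one factor of the relaxed solution with suitable phases. Since the construction never uses the optimality of that matrix, it applies equally to feasible approximate solutions. We have worked in exact arithmetic. The effect of rounding errors and of slightly infeasible solver output remains to be studied.

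## APPENDIX

### A. Proof of Lemma 3.1

If $W$ is feasible for $\mathcal P_3$, then $\operatorname{tr}(Q_0W)>0$, as noted in Section II. If $(X,s)$ is feasible for $\mathcal P_4$, then $X\ne0$ because $\operatorname{tr}(Q_0X)=1$. Since $Q_2+Q_3=I$, it follows that $2s=\operatorname{tr}X>0$. Both maps in (2) are therefore positive rescalings. Substitution shows that each lands in the other feasible set and that they are mutually inverse. Finally, $F(X/s)=\operatorname{tr}(Q_{-1}X)/\operatorname{tr}(Q_0X)=\operatorname{tr}(Q_{-1}X)$. ■

### B. Proof of Lemma 3.2

Write $W=VV^\dagger$, where $V$ has linearly independent columns $v_1,\dots,v_r$. Replacing $V$ by $VU$ for a suitable unitary $U$, we may assume that $V^\dagger H_1V$ is diagonal.

Set $x_0=0$ and $x_k=x_{k-1}+\zeta_kv_k$, where the $\zeta_k$ have modulus one and are chosen in turn. For $i=1,2,3$,

$$
x_k^\dagger H_ix_k=x_{k-1}^\dagger H_ix_{k-1}+v_k^\dagger H_iv_k+2\Re\big(\zeta_k\,x_{k-1}^\dagger H_iv_k\big). \tag{6}
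$$

Consider the last term of (6).

- For $i=1$ it is zero, because $x_{k-1}$ is a combination of $v_1,\dots,v_{k-1}$ and $V^\dagger H_1V$ is diagonal.
- For $i=2$ we make it zero, by choosing $\zeta_k$ so that $\zeta_k\,x_{k-1}^\dagger H_2v_k\in j\mathbb R$.
- For $i=3$ we make it nonnegative, by replacing $\zeta_k$ with $-\zeta_k$ if necessary. The other two stay zero.

Sum (6) over $k$. Since $\sum_kv_k^\dagger H_iv_k=\operatorname{tr}(H_iW)$, the vector $x=x_r$ satisfies (3). It lies in $\operatorname{range}(V)=\operatorname{range}(W)$, and it is nonzero because the $v_k$ are independent. ■

### C. Proof of Corollary 4.1

The rescaling argument follows the proof of [5, Lemma 3.4]. Put $a_i=\operatorname{tr}(G_iW)$. Then $a_4=0$, and $W\ne0$ because its denominator is positive. By hypothesis, one of $a_1,a_2,a_3$ is nonzero, say $a_3$.

Apply Lemma 3.2 with $H_i=G_i-(a_i/a_3)G_3$ for $i=1,2$, and with $H_3=G_4$. It gives $x\neq0$ such that, with $\tau=x^\dagger G_3x/a_3$,

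$$
x^\dagger G_ix=\tau a_i\quad(i=1,2,3),\qquad x^\dagger G_4x\ge0 .
$$

Suppose that $\tau\le0$. Then $Y=xx^\dagger-\tau W$ is nonzero and positive semidefinite, with $\operatorname{tr}(G_iY)=0$ for $i=1,2,3$ and $\operatorname{tr}(G_4Y)\ge0$. By hypothesis, the last inequality is strict. So $W+Y$ is feasible and has value greater than $\rho$, a contradiction.

Hence $\tau>0$, and $x/\sqrt\tau$ is feasible for $\mathcal G$ with value at least $\rho$. Since $v(\mathcal G)\le\rho$, it is optimal. The operation count is that of Section III-B. ■
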